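\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newcommand{\mb}{\mathbf}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\cost}{\operatorname{cost}}
\newtheorem{theo}{\textsc{Theorem}}
\newtheorem{lemma}{\textsc{Lemma}}
\newtheorem{coro}{\textsc{Corollary}}
\newtheorem{defn}{\textsc{Definition}}

\title{On the Number of Sigmoid Unit Models in an Ensemble:\\
An Exponential Lower Bound with Unrestricted Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many sigmoid unit models a single-layer ensemble needs in order to
approximate a function on $\{0,1\}^d$ to every prescribed accuracy. For the
inner product modulo two, we prove that $\Omega(2^{0.103d})$ units are
necessary, with no restriction on any weight, while $d$ units in two layers are
sufficient. The best earlier bound we know of for an explicit function in this
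model is $\Omega(d/\log d)$. If a sufficiently small fraction $\delta$ of the
inputs may be ignored, the required number is $2^{\Theta(\sqrt{d\log(1/\delta)})}$,
up to a factor $\log d$ in the exponent. The lower bound extends to tanh, SiLU
and other piecewise rational units, to soft decision trees and to softmax
attention heads. We give exact decompositions of a unit model, which survive
arbitrary cancellation between units, and combine them with a theorem on tensors
from a recent OpenAI preprint, used as a black box. Ensembles with a thresholded
output are not covered.
\end{abstract}

\section{Introduction}\label{sec:intro}

Deep models and ensembles both build a strong predictor out of simple ones.
A basic question about either is whether a second layer can replace a very large
number of units. Zhang, Cui and Gouza \cite{ZCG18} ask this question for
\textit{deep ensemble learning}. On the feature space $\{0,1\}^d$, they consider
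the single-layer ensemble
\begin{equation}\label{equ:model}
F(\mb{z})=v_0+\sum_{i=1}^n v_i\,\sigma\big((\mb{w}^i)^\top\mb{z}+w^i_0\big),
\qquad \sigma(s)=\frac{1}{1+e^{-s}},
\end{equation}
possibly followed by an ensemble function $h(\cdot)$. They ask how large $n$ must
be for $F$ to reach any desired accuracy, and they answer that the monomial
$\prod_i z_i$ needs $2^d$ units in one layer but only $O(d)$ in logarithmic
depth.

Their lower bound, following \cite{LTR17}, concerns Taylor coefficients at the
origin. It does not apply to values on $\{0,1\}^d$, where the single unit
$\sigma(\kappa(\sum_i z_i-d+\frac12))$ tends to the monomial as
$\kappa\to\infty$. So the intended exponential separation needs another target
and another proof. The difficulty is that the weights are unrestricted. Nearly
equal units with huge opposite weights can cancel, so replacing a sigmoid by a
simpler approximation may change $F$ completely.

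We prove the separation for the inner product modulo two. Let $d=2k$, write
$\mb{z}=(x,y)$ with $x,y\in\{0,1\}^k$, and put
$g(x,y)=\sum_{i=1}^k x_iy_i \bmod 2$. There are four results.
\begin{itemize}
\item \textbf{One layer.} If (\ref{equ:model}) approximates $g$ to every
accuracy, then
\[
n\ \ge\ \frac{2^{(\sqrt2-1)d/4}-1}{2d+7}
\qquad\mbox{(Theorem~\ref{theo:main}).}
\]
\item \textbf{Ignored inputs.} If a fraction $\delta\in[2^{-d},2^{-23}]$ of the
inputs may be ignored, then $\log n=\Omega(\sqrt{d\log(1/\delta)})$. This is tight
up to a factor $O(\log d)$ (Theorems~\ref{theo:general} and~\ref{theo:upper}).
\item \textbf{Other unit models.} The same lower bound holds for a general class
of piecewise rational units (Theorem~\ref{theo:general}).
\item \textbf{Two layers.} Here $d$ sigmoid units reach every accuracy
(Theorem~\ref{theo:upper}).
\end{itemize}

Two limitations should be stated at the outset. First, the lower bounds rely on
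Theorem~\ref{theo:price}, which comes from unrefereed preprints and is not
reproved here. Second, the error is required to tend to zero, as in
\cite{ZCG18,RT18}. We do not obtain the bounds at a fixed accuracy, or when only
the sign of $F$ is used.

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:definition}
fixes the terminology. Section~\ref{sec:units} proves the decompositions of the
unit models, which are the main new step. Section~\ref{sec:analysis} derives the
bounds on $n$, and Section~\ref{sec:conclusion} concludes.

\section{Related Works}\label{sec:related}

The results lie between \textit{depth separation} and \textit{circuit lower
bounds}, and the proofs use \textit{tensor methods}.

\noindent\textbf{Depth Separation}: Sigmoid ensembles are universal approximators
\cite{C89}. Exponential benefits of depth are known for products of real numbers
\cite{LTR17,RT18}, for a radial function \cite{ES16}, and between all adjacent
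depths of ReLU networks \cite{S26}. These results use real inputs.

\noindent\textbf{Circuit Lower Bounds}: On Boolean inputs, the classical
exponential bounds for the inner product restrict the weights of one layer
\cite{HMPST93,F01,MCPZ13}. For sigmoid units with unrestricted weights, Li,
Reichman, Williams and Wu \cite{LRWW26} prove an $\Omega(d/\log d)$ bound. Their
bound also holds with a thresholded output, and we do not improve it in that
setting. Williams \cite{W18} proves superpolynomial bounds for sums of threshold
or ReLU units, with hard functions in nondeterministic classes.

The closest work is by Tomar \cite{T26}. Building on \cite{AL25} and on the same
preprints that we use, he proves exponential bounds for exact sums of threshold,
exact threshold or ReLU units. He cuts the matrix of each unit into few blocks of
rank one per row. The argument does not cover sigmoids, for which the evident
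decompositions of this kind are only approximate. We decompose a unit as an
operator instead, which allows changes of basis. This gives an exact
decomposition, and the same exponent that Tomar obtains for exact threshold
units.

\noindent\textbf{Tensor Methods}: The planar prices of \cite{OAI1,OAI2} are points
of Strassen's asymptotic spectrum \cite{S88}. Evaluating a matrix at the corners
of a rectangle is the method of \cite{OAI2,T26}. Lemma~\ref{lemma:swap} is an
operator counterpart of the rigidity bounds in \cite{T26,PH26}, and
Lemma~\ref{lemma:closed} is the closure argument of \cite{CHNVZ25}.
Lemma~\ref{lemma:cauchy} combines a classical identity for Cauchy matrices
\cite{P01} with the dyadic splitting of a comparison \cite{HP10}.
Lemma~\ref{lemma:factor} cuts a cyclic matrix into short chains, a standard
device in the rank metric \cite{EG21}.

\section{Notations and Terminology Definitions}\label{sec:definition}

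\subsection{Notations}

Throughout, $d=2k$, $N=2^k$, and $\log$ has base two. A function $M(x,y)$ on
$\{0,1\}^k\times\{0,1\}^k$ is also an $N\times N$ matrix. The Hadamard matrix is
$H=1-2g$. We write $\mb{D}_M$ for the diagonal operator on
$\mathbb{C}^N\otimes\mathbb{C}^N$ with
$\mb{D}_M(\mb{e}_x\otimes\mb{e}_y)=M(x,y)\,\mb{e}_x\otimes\mb{e}_y$. Sums and
pointwise products of functions become sums and products of these operators. The
degree of a rational function is the larger of the degrees of its numerator and
denominator.

\subsection{Terminology Definitions}

\begin{defn}
(\textbf{Fitting}): A class of models \textit{fits $g$ outside a fraction
$\delta$} if there is a set $\mathcal{G}$ of at least $(1-\delta)2^d$ inputs such
that, for every $\epsilon>0$, some model in the class has $|F-g|<\epsilon$ on
$\mathcal{G}$. All parameters may depend on $\epsilon$. When $\delta=0$, we say
that the class \textit{fits} $g$.
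\end{defn}

\begin{defn}\label{def:unit}
(\textbf{Rational Unit Model}): A \textit{factor} of degree $q\ge1$ is a function
of one of the forms
\[
\mb{1}\big[a(x)+b(y)\in I\big],\qquad R\big(a(x)+b(y)\big),\qquad
R\big(e^{a(x)+b(y)}\big).
\]
Here $a,b$ are arbitrary real functions, $I$ is an interval, and $R$ is a rational
function of degree at most $q$. A \textit{rational unit model of type $(t,q)$} is
a product of at most $t$ factors, each with its own $a$, $b$ and $I$ or $R$. The
product is zero where an indicator vanishes, and no factor may have a pole at any
other input.
\end{defn}

Sigmoid and tanh units have type $(1,1)$. A ReLU, SiLU, Mish, ELU or softsign unit
is a sum of $O(1)$ units of type $(2,2)$. Each leaf of a hard or soft oblique
decision tree of depth $t$ has type $(t,1)$. A softmax attention head with a fixed
query and one token per input bit has a scalar output of the form
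$(a(x)+b(y))/(a'(x)+b'(y))$, which has type $(2,1)$.

\begin{defn}
(\textbf{Tensor and Wire}): An \textit{$m$-party tensor} is a complex multilinear
form in $m$ vector arguments, one for each party. A \textit{restriction} is
obtained by a linear substitution in each argument separately. Tensor products
are taken party by party. The \textit{wire} $W_{ij}(s)$ is the standard bilinear
form on $\mathbb{C}^s$ between parties $i$ and $j$. Parties that are not mentioned
have one-dimensional spaces.
\end{defn}

We identify an operator $\mb{T}$ on $\mathbb{C}^N\otimes\mathbb{C}^N$ with the form
$(\tilde\xi\otimes\tilde\zeta)^\top\mb{T}(\xi\otimes\zeta)$. Parties $1,2,3,4$ hold
$\xi,\zeta,\tilde\xi,\tilde\zeta$, respectively. Thus $\mb{A}\otimes\mb{B}$ is the
product of a bilinear form in $(\xi,\tilde\xi)$ and a bilinear form in
$(\zeta,\tilde\zeta)$.

\begin{defn}
(\textbf{Cost}): The \textit{cost} of $\mb{T}$ is the minimum of
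$\sum_i\sqrt{\rank\mb{A}_i\cdot\rank\mb{B}_i}$ over all expressions
$\mb{T}=\sum_i\mb{A}_i\otimes\mb{B}_i$.
\end{defn}

\begin{defn}
(\textbf{Split Operator}): The set $\mathcal{S}(r,\tau)$ is the Euclidean closure
of the set of operators $\sum_{i=1}^r\mb{A}_i\otimes\mb{B}_i+\mb{E}$ with
$\rank\mb{E}\le\tau N^2$.
\end{defn}

If $\mb{T}\in\mathcal{S}(r,\tau)$ and $\mb{T}'\in\mathcal{S}(r',\tau')$, then
\begin{equation}\label{equ:rules}
\mb{T}+\mb{T}'\in\mathcal{S}(r+r',\tau+\tau'),\qquad
\mb{T}\mb{T}'\in\mathcal{S}(rr',\tau+\tau').
\end{equation}
The second rule follows from
$(\mb{L}+\mb{E})(\mb{L}'+\mb{E}')=\mb{L}\mb{L}'+\mb{E}(\mb{L}'+\mb{E}')+\mb{L}\mb{E}'$,
and both rules pass to limits. Multiplying by a nonzero scalar changes neither
the cost nor membership in $\mathcal{S}(r,\tau)$. This is why the size of the
ensemble weights will play no role.

\section{Structure of the Unit Models}\label{sec:units}

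The two lemmas of this section are elementary and do not depend on
Theorem~\ref{theo:price}.

\subsection{Sigmoid Unit Models}

The identity operator has cost at most $N$. A sigmoid unit costs only a factor
$O(k)$ more, although its matrix typically has full rank.

\begin{lemma}\label{lemma:cauchy}
Let $f(x,y)=\sigma(a(x)+b(y))$, where $a$ and $b$ are injective real functions.
Then $\cost(\mb{D}_f)\le(4k+7)N$.
\end{lemma}

\begin{proof}
Put $\alpha_x=e^{a(x)}>0$ and $\beta_y=-e^{-b(y)}<0$, so that
$f=\alpha_x/(\alpha_x-\beta_y)$. The numerator can be absorbed into $\xi_x$. It
remains to decompose
\[
T=\sum_{x,y}\frac{\xi_x\tilde\xi_x\,\zeta_y\tilde\zeta_y}{\alpha_x-\beta_y}.
\]

\noindent\textbf{Part 1} (removing the weights): Let $\phi$ and $\psi$ be the
polynomials of degree less than $N$ with $\phi(\alpha_x)=\tilde\xi_x$ and
$\psi(\beta_y)=\tilde\zeta_y$. Their coefficients $\phi_j$ and $\psi_j$ are linear
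in $\tilde\xi$ and $\tilde\zeta$, respectively, and are zero for $j\ge N$. Put
$\mu_i=\sum_x\xi_x\alpha_x^i$ and $\nu_l=\sum_y\zeta_y\beta_y^l$. Expanding the
divided difference of $\psi$ gives
\[
\frac{\psi(\beta)}{\alpha-\beta}=\frac{\psi(\alpha)}{\alpha-\beta}
-\sum_{e,l\ge0}\psi_{e+l+1}\,\alpha^e\beta^l .
\]
Substituting this into $T$, we obtain
\begin{equation}\label{equ:two}
T=\sum_x\xi_x\,\tilde\xi_x\,\psi(\alpha_x)
\Big(\sum_y\frac{\zeta_y}{\alpha_x-\beta_y}\Big)
-\sum_{e,j,l\ge0}\mu_{j+e}\,\phi_j\,\psi_{e+l+1}\,\nu_l .
\end{equation}
The first sum consists of $N$ products of four linear forms, one in each
argument. Its cost is at most $N$. With $m=2N$, the second sum equals
\[
U=\sum_{\substack{0\le i,j,i',j'<m\\ i-j=i'-j'\ge0}}
\mu_i\,\phi_j\,\psi_{i'+1}\,\nu_{j'} .
\]
In these coordinates, its pattern no longer depends on the weights of the unit.

\noindent\textbf{Part 2} (decomposing $U$): The terms with $i=j$ form a product of
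two bilinear forms of rank at most $m$, so they cost at most $m$.

Group the other terms by the place value $K\in\{1,2,4,\dots,m/2\}$ of the highest
binary digit in which $i$ and $j$ differ. In group $K$ we have $1\le i-j<2K$, and
the indices can be written uniquely as
\[
i=2Kp+K+i_0,\quad j=2Kp+j_0,\quad i'=2Kp'+i_1,\quad j'=2Kp'+j_1,
\]
where $0\le p,p'<m/(2K)$, $0\le i_0,j_0<K$, $0\le j_1<2K$ and $0\le i_1<4K$.
Allowing all these values adds only terms with $i'\ge m$, which vanish. The
remaining constraint is
\[
\Delta:=K+i_0-j_0-i_1+j_1=0 .
\]
Since $|\Delta|\le4K-2$, its indicator is
$\frac1{4K}\sum_{\omega^{4K}=1}\omega^{\Delta}$. Group $K$ therefore equals
$\frac1{4K}\sum_\omega\omega^KA_\omega B_\omega$, where
\begin{align*}
A_\omega&=\sum_p\Big(\sum_{i_0}\omega^{i_0}\mu_{2Kp+K+i_0}\Big)
\Big(\sum_{j_0}\omega^{-j_0}\phi_{2Kp+j_0}\Big),\\
B_\omega&=\sum_{p'}\Big(\sum_{j_1}\omega^{j_1}\nu_{2Kp'+j_1}\Big)
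\Big(\sum_{i_1}\omega^{-i_1}\psi_{2Kp'+i_1+1}\Big).
\end{align*}
The form $A_\omega$ is bilinear in $(\xi,\tilde\xi)$, the form $B_\omega$ is
bilinear in $(\zeta,\tilde\zeta)$, and both have rank at most $m/(2K)$. So group
$K$ costs at most $4K\cdot m/(2K)=2m$.

There are $k+1$ groups. The total cost of (\ref{equ:two}) is at most
$N+m+2m(k+1)=(4k+7)N$.
\end{proof}

\subsection{General Rational Unit Models}

For general units we give up the sharp cost and allow a remainder of small rank.

\begin{lemma}\label{lemma:factor}
Let $f$ be a rational unit model of type $(t,q)$, and let $K$ be a power of two.
Then $\mb{D}_f\in\mathcal{S}(K^t,\,2qt/K)$.
\end{lemma}

\begin{proof}
Every diagonal operator lies in $\mathcal{S}(N,0)$, so assume $K\le N$.

In each rational factor, perturb $a$ so that it is injective and no pole is met.
Leave the indicator factors unchanged. As the perturbation tends to zero, the
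product tends to $f$ at every input. Since $\mathcal{S}$ is closed, (\ref{equ:rules})
reduces the lemma to showing that each such factor lies in $\mathcal{S}(K,2q/K)$.

\noindent\textbf{Part 1} (indicators): Order the rows by $a(x)$ and cut them into
$K$ consecutive groups of size $N/K$. In each column, the indicator is constant on
all but at most two groups. Set it to zero on those groups. The result has the
form $\sum_G\mb{1}[x\in G]\,c_G(y)$ with $K$ terms, and at most $2N^2/K$ entries
were changed.

\noindent\textbf{Part 2} (rational factors): The factor has the form
$R_y(\alpha_x)$. Here the numbers $\alpha_x$, equal to $a(x)$ or to $e^{a(x)}$, are
distinct, and $R_y=P_y/Q_y$ has degree at most $q$ with $Q_y(\alpha_x)\neq0$. With
$\mb{A}=\operatorname{diag}(\alpha_x)$, its operator is
$\sum_yR_y(\mb{A})\otimes\mb{e}_y\mb{e}_y^\top$.

Choose a number $\theta$ that is a root of no $Q_y$. The vectors
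$\mb{u}_j=(\mb{A}-\theta\mb{I})^j\mb{1}$, $0\le j<N$, form a basis, because their
matrix is a Vandermonde matrix with distinct nodes. Define $\mb{J}\mb{u}_j=0$ if
$K$ divides $j+1$, and $\mb{J}\mb{u}_j=\mb{u}_{j+1}$ otherwise. Put
$\mb{A}'=\theta\mb{I}+\mb{J}$. Then
\[
\mb{J}^K=0,\qquad \rank(\mb{A}-\mb{A}')\le N/K .
\]
Expanding $R_y$ at $\theta$ gives $R_y(\mb{A}')=\sum_{i<K}c_i(y)\mb{J}^i$ exactly.
Hence
\[
\sum_yR_y(\mb{A}')\otimes\mb{e}_y\mb{e}_y^\top
=\sum_{i<K}\mb{J}^i\otimes\operatorname{diag}(c_i)
\]
has $K$ terms.

To bound the remainder, fix $y$ and drop it from the notation. There are
polynomials $S_i$ with $P(s)Q(s')-Q(s)P(s')=(s-s')\sum_{i<q}s^iS_i(s')$. Replace
each monomial $s^i(s')^j$ by $\mb{A}^i(\mb{A}')^j$. This gives
\[
Q(\mb{A})\big(R(\mb{A})-R(\mb{A}')\big)Q(\mb{A}')
=\sum_{i<q}\mb{A}^i(\mb{A}-\mb{A}')S_i(\mb{A}') .
\]
Both $Q(\mb{A})$ and $Q(\mb{A}')$ are invertible, so
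$\rank(R(\mb{A})-R(\mb{A}'))\le qN/K$. Summing over the $N$ values of $y$, the
remainder has rank at most $qN^2/K$.
\end{proof}

\section{Analysis of the Required Number of Unit Models}\label{sec:analysis}

\subsection{Planar Prices}

The following theorem is our external input. It is the planar case of
\cite[Theorem 1.1]{OAI1}, together with \cite[Theorems 2.1 and 2.2]{OAI2}. We
follow the account in \cite[Sections 1.4 and 2.2]{T26}, where the underlying
existence statement is called Hypothesis F. We have not independently verified
its proof.

\begin{theo}[\cite{OAI1,OAI2}]\label{theo:price}
Place parties $1,\dots,m$ at points $p_1,\dots,p_m$ of the plane whose convex hull
has perimeter $2\ell>0$. There is a nonnegative function $\Phi$ on complex
$m$-party tensors such that
\begin{itemize}
\item[(P1)] $\Phi(S)\le\Phi(T)$ whenever $S$ is a restriction of $T$;
\item[(P2)] $\Phi(S\otimes T)=\Phi(S)\Phi(T)$;
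\item[(P3)] $\Phi(S+T)\le\Phi(S)+\Phi(T)$;
\item[(P4)] $\Phi(W_{ij}(s))=s^{\|p_i-p_j\|/\ell}$.
\end{itemize}
For the four points $(0,0),(1,0),(0,1),(1,1)$, in this order, $\Phi$ can be chosen
so that also
\begin{itemize}
\item[(P5)] $\Phi(\mb{D}_H)=N^{(1+\sqrt2)/2}$.
\end{itemize}
\end{theo}

Property (P5) is needed only for the explicit exponent in
Theorem~\ref{theo:main}. An exponential bound already follows from (P1)--(P4), by
Theorem~\ref{theo:general}. The next lemma lets the weights depend on the accuracy.

\begin{lemma}\label{lemma:closed}
In a fixed finite-dimensional space of tensors, each set $\{T:\Phi(T)\le c\}$ is
closed.
\end{lemma}

\begin{proof}
Let the space have dimension $D$, and let $T_j\to T$ with $\Phi(T_j)\le c$. The
span of the powers $T_j^{\otimes s}$ consists of symmetric tensors, so it has
dimension at most $(s+1)^D$. It is closed, so it contains $T^{\otimes s}$. Thus
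$T^{\otimes s}$ is a linear combination of at most $(s+1)^D$ of these powers.
By (P1)--(P3), $\Phi(T)^s\le(s+1)^Dc^s$. Let $s\to\infty$.
\end{proof}

\subsection{A Single Layer of Sigmoid Units}

\begin{theo}\label{theo:main}
If the ensembles (\ref{equ:model}) with $n$ units and arbitrary real weights fit
$g$, then
\[
n\ \ge\ \frac{2^{(\sqrt2-1)d/4}-1}{2d+7}.
\]
This remains true if the argument of each sigmoid is an arbitrary function of the
form $a(x)+b(y)$.
\end{theo}

\begin{proof}
Place the four parties on the unit square as in (P5), so that $\ell=2$. The
operator $\mb{A}\otimes\mb{B}$ is a restriction of
$W_{13}(\rank\mb{A})\otimes W_{24}(\rank\mb{B})$. Both wires have length one.
Hence (P1)--(P4) give $\Phi(\mb{T})\le\cost(\mb{T})$ for every operator $\mb{T}$.

Every sigmoid unit $f$ is a limit of units with injective $a$ and $b$. By
Lemmas~\ref{lemma:cauchy} and~\ref{lemma:closed}, $\Phi(\mb{D}_f)\le(4k+7)N$. A
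constant function has cost at most $N$. So every ensemble $F$ with $n$ units
satisfies
\[
\Phi(\mb{D}_{1-2F})\le N+n(4k+7)N .
\]
If these ensembles fit $g$, then $\mb{D}_H$ is a limit of such operators.
Lemma~\ref{lemma:closed} and (P5) give $N^{(1+\sqrt2)/2}\le N+n(4k+7)N$. Divide by
$N$ and use $k=d/2$.
\end{proof}

The bound passes through any invertible ensemble function, provided that the
labels lie in its range.

\begin{coro}\label{coro:h}
Let $h:\mathbb{R}\to\mathbb{R}$ be continuous and strictly monotone, and let
$\eta_0\ne\eta_1$ be values of $h$. If $h(F)$ approximates $\eta_{g}$ to every
accuracy, with $F$ as in (\ref{equ:model}), then $n$ obeys the bound of
Theorem~\ref{theo:main}.
\end{coro}

\begin{proof}
The inverse of $h$ is continuous on the range of $h$. Thus $F$ approximates
$h^{-1}(\eta_g)$, and an affine change of $F$ approximates $g$.
\end{proof}

For example, take uniform inputs and flip each label $g$ with probability
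$\eta\in(0,\frac12)$. The cross-entropy of $\sigma(F)$ tends to the Bayes risk only
if $\sigma(F)$ tends to $\eta$ or $1-\eta$, according to $g$, at every input. So a
network with one hidden sigmoid layer and a sigmoid output needs exponential width
to approach the Bayes risk, however large its weights are.

\subsection{A Single Layer of General Units, with Ignored Inputs}

Let $\mb{\Pi}$ be the swap, $\mb{\Pi}(\xi\otimes\zeta)=\zeta\otimes\xi$. We first
show that it is far from being split.

\begin{lemma}\label{lemma:swap}
If $20\le\lambda\le2k$ and $\mb{\Pi}\in\mathcal{S}(r,2^{-\lambda})$, then
$\log r\ge\sqrt{k\lambda}/5$.
\end{lemma}

\begin{proof}
Put $w=\sqrt{\lambda/(4k)}<1$, and place six parties at
\[
p_1=(0,0),\quad p_2=(w,0),\quad p_3=(0,1),\quad p_4=(w,1),\quad
p_5=(\tfrac w2,\tfrac14),\quad p_6=(\tfrac w2,\tfrac34).
\]
Then $\ell=1+w\le2$. Write $\pi(T)=\ell\log\Phi(T)$. A wire of dimension $s$
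contributes its length times $\log s$ to $\pi$.

The swap is $W_{14}(N)\otimes W_{23}(N)$. Since $\sqrt{1+u}\ge1+0.4u$ on $[0,1]$,
\begin{equation}\label{equ:swap}
\pi(\mb{\Pi})=2k\sqrt{1+w^2}\ \ge\ 2k+\lambda/5 .
\end{equation}

An operator $\mb{L}=\sum_{i=1}^r\mb{A}_i\otimes\mb{B}_i$ is a restriction of
$W_{13}(N)\otimes W_{24}(N)\otimes W_{12}(r)$. Indeed, party $1$ substitutes
$(\mb{A}_i\xi)_{i\le r}$ and party $2$ substitutes $(\mb{B}_i\zeta)_{i\le r}$. Hence
$\pi(\mb{L})\le2k+w\log r$.

An operator $\mb{E}$ of rank at most $s=\lfloor2^{-\lambda}N^2\rfloor$ factors
through $\mathbb{C}^s$. It is a restriction of
\[
W_{15}(N)\otimes W_{25}(N)\otimes W_{56}(s)\otimes W_{63}(N)\otimes W_{64}(N),
\]
where parties $5$ and $6$ substitute the entries of the two factors. The four outer
wires have length $\frac14\sqrt{1+4w^2}$, and the middle wire has length $\frac12$.
Hence
\[
\pi(\mb{E})\le k\sqrt{1+4w^2}+\tfrac12(2k-\lambda)\le2k+2kw^2-\tfrac\lambda2=2k .
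\]

By (P3), $\pi(\mb{L}+\mb{E})\le\ell+2k+w\log r$. By Lemma~\ref{lemma:closed}, the
same bound holds for $\mb{\Pi}$. Comparing with (\ref{equ:swap}) gives
$w\log r\ge\lambda/5-2\ge\lambda/10$, which is the claim.
\end{proof}

\begin{theo}\label{theo:general}
Let $0\le\delta\le2^{-23}$ and $k\ge72000\,t^2$, and put
\[
\lambda=\min\Big\{\log\frac1\delta-3,\ \frac{k}{3600\,t^2}\Big\},
\]
where $\log(1/0)=\infty$. If the affine combinations of $n$ rational unit models of
type $(t,q)$ fit $g$ outside a fraction $\delta$, then
\[
\log(nqt)\ \ge\ \frac{\sqrt{k\lambda}}{60\,t}-5 .
\]
\end{theo}

\begin{proof}
The assumptions give $20\le\lambda\le2k$ and $\delta\le2^{-\lambda-3}$. Put
$m=nqt$, and choose a power of two $K$ with $16m2^\lambda\le K<32m2^\lambda$. Then
$2m/K\le2^{-\lambda-3}$ and $nK^t+1\le K^{2t}$. By Lemma~\ref{lemma:factor} and
(\ref{equ:rules}), every ensemble $F$ in the class satisfies
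\[
\mb{D}_{1-2F}\in\mathcal{S}\big(K^{2t},\,2^{-\lambda-3}\big).
\]
Take a sequence of ensembles that tends to $g$ on $\mathcal{G}$. Outside
$\mathcal{G}$, replace the values of $1-2F$ by those of $H$. This adds an operator
of rank at most $\delta N^2$, and the modified sequence tends to $H$ everywhere.
Therefore $\mb{D}_H\in\mathcal{S}(K^{2t},2^{-\lambda-2})$.

Let $\hat{H}=H/\sqrt N$, and let $\oplus$ denote bitwise addition modulo two. By
the orthogonality of characters,
\begin{align*}
\mb{C}&=(\mb{I}\otimes\hat H)\,\mb{D}_H\,(\mb{I}\otimes\hat H)
&&\mbox{maps } \mb{e}_x\otimes\mb{e}_y \mbox{ to } \mb{e}_x\otimes\mb{e}_{x\oplus y},\\
\mb{C}'&=(\hat H\otimes\mb{I})\,\mb{D}_H\,(\hat H\otimes\mb{I})
&&\mbox{maps } \mb{e}_x\otimes\mb{e}_y \mbox{ to } \mb{e}_{x\oplus y}\otimes\mb{e}_y .
\end{align*}
Hence $\mb{\Pi}=\mb{C}\mb{C}'\mb{C}$. The factors other than $\mb{D}_H$ lie in
$\mathcal{S}(1,0)$, so (\ref{equ:rules}) gives
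$\mb{\Pi}\in\mathcal{S}(K^{6t},2^{-\lambda})$. Lemma~\ref{lemma:swap} now yields
\[
\frac{\sqrt{k\lambda}}5\le6t\log K\le6t(\log m+\lambda+5).
\]
Finally, $\lambda\le k/(3600t^2)$ is equivalent to
$\lambda\le\sqrt{k\lambda}/(60t)$. Rearranging proves the theorem.
\end{proof}

For fixed $t$ and $q$, and for $2^{-d}\le\delta\le2^{-23}$, this gives
$n\ge2^{\Omega(\sqrt{d\log(1/\delta)})}$ as $d\to\infty$. For $\delta=0$ it gives
$nqt\ge2^{k/(3600t^2)-5}$. Thus an ensemble of soft decision trees of depth
$d^{1/2-\gamma}$, with $0<\gamma<\frac12$ fixed, needs $2^{\Omega(d^{2\gamma})}$
leaves in total. Since $q$ may grow, the bound also applies when every unit learns
its own rational activation.

\subsection{Upper Bounds with One and Two Layers}

The following constructions are standard. The one with ignored inputs is the
interpolation argument of \cite{AW17}. They show how close the lower bounds are to
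the truth.

\begin{theo}\label{theo:upper}
A single layer of $2^{d/2}$ sigmoid units fits $g$. For $0<\delta<1$, a single
layer of at most $(k+1)^{\sqrt{d\ln(2/\delta)}}$ sigmoid units fits $g$ outside a
fraction $\delta$. Two layers with $d$ sigmoid units in total approximate $g$ to
any accuracy $\epsilon\in(0,1]$, with weights and biases of size
$O(d\log(d/\epsilon))$.
\end{theo}

\begin{proof}
\noindent\textbf{Part 1} (one layer): Every monomial on the Boolean cube is a limit
of single sigmoid units. The function $g$ is a multilinear polynomial in the $k$
products $x_iy_i$, so $2^k$ units suffice.

For uniform inputs, $S=\sum_ix_iy_i$ is binomial with mean $k/4$. By Hoeffding's
inequality, $|S-k/4|\le u:=\frac12\sqrt{d\ln(2/\delta)}$ outside a fraction
$\delta$. On this range, $S\bmod2$ agrees with a polynomial in $S$ of degree at
most $2u$. Its expansion in the products $x_iy_i$ has at most $(k+1)^{2u}$
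monomials.

\noindent\textbf{Part 2} (two layers): Put $\kappa=4\ln(4k/\epsilon)$ and
\[
S'=\sum_{i=1}^k\sigma\big(\kappa(x_i+y_i-\tfrac32)\big),\qquad
F=\sum_{j=1}^k(-1)^{j+1}\sigma\big(\kappa(S'-j+\tfrac12)\big).
\]
Then $|S'-S|\le ke^{-\kappa/2}\le\frac14$. So the $j$th sigmoid in $F$ is within
$e^{-\kappa/4}$ of $\mb{1}[S\ge j]$. The alternating sum of these indicators is
$g$, and hence $|F-g|\le ke^{-\kappa/4}<\epsilon$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Given the planar price theorem, the number of sigmoid units needed to fit the
inner product on $\{0,1\}^d$ is $2^{\Theta(d)}$ with one layer and at most $d$ with
two. This establishes, on the Boolean feature space and with unrestricted weights,
the exponential benefit of depth proposed in \cite{ZCG18}. The proof rests on
exact decompositions of the unit models, which hold for all weights and therefore
survive cancellation.

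The proof shows that every smaller ensemble has error at least some
$\epsilon_d>0$ that is independent of its weights, but it gives no useful estimate
of $\epsilon_d$. Making $\epsilon_d$ a constant, allowing a thresholded output, and
treating activations such as GELU and softplus are left open.

\end{document}
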